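# Perturbation Following and Self-Oscillations in Barrier Function-Based Adaptive Continuous Higher-Order Sliding Mode Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two barrier function-based controllers of Chitour, Obeid, Laghrouche and Fridman confine a perturbed chain of $r$ integrators to a prescribed neighborhood of the origin. This paper asks whether, for a neighborhood of fixed size, their control signal asymptotically cancels the perturbation. The answer depends on the homogeneous feedback pair on which they are built. With Hong's pair, cancellation can fail without any parasitic dynamics, for a constant perturbation (first controller) or a ramp (second controller). For every tuning, some such perturbation produces a periodic orbit when $r=3$, and already when $r=2$ for the second controller. For $r\ge4$, if the first three gains are at least one, large perturbations produce failure on a set of initial data of positive measure. A new pair of arbitrary order is then constructed, for the same weights. If the barrier level is at most one and the controller and loop gains are at least nominal, the two controllers cancel exactly those bounded, respectively Lipschitz, perturbations whose first, respectively second, differences tend to zero. No pair cancels a larger class with bounded adaptive gains.

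## I. Introduction

Higher order sliding mode controllers reject matched perturbations acting on a chain of integrators [2]. Their tuning relies on a bound on the perturbation or on its derivative. Barrier function (BF) adaptation [5], [6], [7] dispenses with this bound by letting the gain grow as the state approaches the boundary of a prescribed set.

Two continuous BF controllers of arbitrary order are proposed in [1]. The first multiplies a homogeneous feedback by a barrier gain. The second is an adaptive Higher Order Super-Twisting (HOST) algorithm. Both are built on a pair $(V,u_r)$, made of a Lyapunov function and a finite-time stabilizer, and both are implemented there with Hong's pair [8]. One of the aims of adaptation listed in [1] is that the control should follow the perturbation with opposite sign. This is observed in the simulations of [1], whereas its theorems concern confinement and bounds on the gains.

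Three groups of results bear on this property.

(a) Controllers with a discontinuous integral term cancel Lipschitz perturbations exactly [3], [4], when a bound on the derivative is known. The integrand used in [1] is continuous, and these results do not apply to it.

(b) For BF controllers, asymptotic bounds are known for the control [7] and for the error of the integral term [6], [1]. They leave open whether the control converges or oscillates inside these bounds.

(c) Stable homogeneous systems are input-to-state stable [10], so their state converges when the input tends to zero. Convergence under an input with a nonzero limit is a separate property, studied for instance for Lur'e systems in [11].

In this paper, the property is investigated for both controllers of [1], with a constant barrier level $\varepsilon$ and with the weights (4) below, which include Hong's.

The first result is negative. Hong's feedback depends on $z_2,\dots,z_r$ through powers larger than one. It therefore supplies no linear damping at the equilibrium created by a constant or ramp perturbation. For small perturbations this equilibrium is unstable if $r\ge3$, or $r\ge2$ for HOST. Periodic orbits are obtained for the orders up to three in these ranges. For $r\ge4$ and $l_1,l_2,l_3\ge1$, oscillations persist from a set of positive measure under large perturbations. Unlike classical chattering [9], they involve no actuator dynamics, noise or sampling. This does not contradict the theorems of [1].

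The second and main result is that the defect can be removed at every order by changing only the pair. Assume $\varepsilon\le1$, $\bar c\ge1$ and $\gamma\bar c\ge1$, where $\bar c$ is the constant factor of the barrier gain and $\gamma$ is the control coefficient. With the new pair, both controllers follow the largest class of perturbations that any pair can follow with bounded gains. The result holds for all trajectories, requires no knowledge of the size of the perturbation, and allows $\gamma$ to be bounded and measurable.

The construction borrows the idea of writing the chain as a cascade of first order lags from nonovershooting control [12], [13] and funnel control [14]. Here the cascade is made homogeneous and nonsingular, and it serves all constant perturbations at once.

Section II formulates the question and Section III gives the tools common to both results. Hong's pair is treated in Section IV and the new pair in Section V. Section VI concludes.

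## II. Problem statement

Let $r\ge2$ and consider
$$\dot z_i=z_{i+1}\quad(1\le i<r),\qquad \dot z_r=\gamma(t)u+\phi(t),\tag{1}$$
where $\gamma,\phi$ are measurable and $0<\gamma_m\le\gamma\le\gamma_M$. Put $\psi=\phi/\gamma$. Given a pair $(V,u_r)$ as in Definition 2 below, which also fixes $\kappa$ and $\gamma_r$, and constants $\varepsilon,\bar c>0$, let $L=\varepsilon/(\varepsilon-V(z))$. After their reaching phase, the controllers of [1] read as follows.

**Case 1:** $\psi$ is bounded, $a=\gamma_r(1+\kappa/2)$, and
$$u=\bar cL^au_r(z).\tag{2}$$

**Case 2:** $\psi$ is globally Lipschitz, $a=-\kappa/2$, and
$$u=\bar cL^au_r(z)+\xi,\qquad \dot\xi=-L\,\partial_rV(z),\qquad \xi(0)=0.\tag{3}$$

The reaching phase only determines $\bar c$ and an initial state with $V\le\varepsilon/2$. We start the clock at its end and allow any initial state with $V<\varepsilon$. Trajectories are understood in the sense of Carathéodory, and uniqueness is not assumed.

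**Definition 1.** The control *follows the perturbation* along a trajectory if $u(t)+\psi(t)\to0$ as $t\to\infty$. The perturbation is *slow* if, as $t\to\infty$,
$$\sup_{|\tau|\le1}|\psi(t+\tau)-\psi(t)|\to0\quad\text{in Case 1},$$
$$\sup_{|\tau|\le1}|\psi(t+\tau)-2\psi(t)+\psi(t-\tau)|\to0\quad\text{in Case 2}.$$
It is a *constant load* $w$ if $\psi\equiv w$ in Case 1, or $\dot\psi\equiv w$ in Case 2.

The problem is to determine which perturbations are followed.

**Remark 1.** In Case 1, [1] also lets the barrier level decrease to zero, at the price of possibly unbounded gains. Only the constant level of [1, Remark 5] is considered here.

## III. Preliminaries

Write $\lfloor x\rceil^b=|x|^b\operatorname{sgn}x$. Let $(e_i)$ be the canonical basis of $\mathbb R^r$, let $J_rz=(z_2,\dots,z_r,0)$, and put $\mathcal LW=\langle\nabla W,J_rz\rangle$. Fix $\kappa\in(-1,0)$ and $p\in(0,2)$, set $p_j=p+(j-1)\kappa$, and assume throughout that
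$$p_{r+1}>0,\qquad p_1+p_2\le2.\tag{4}$$
Then $p_j<1$ for $j\ge2$. Hong's original choice corresponds to $p_1+p_2=2$. Homogeneity refers to the dilations $\delta_\lambda z=(\lambda^{p_j}z_j)_j$.

**Definition 2** ([1]). A *strongly adapted homogeneous feedback pair* (sAHFP) consists of a positive definite $C^1$ function $V$, homogeneous of degree 2, and a feedback
$$u_r=-l_r\lfloor\sigma\rceil^{\gamma_r},\qquad \sigma=\partial_rV,\qquad \gamma_r=\frac{p_{r+1}}{2-p_r},\qquad l_r>0,$$
such that $\mathcal LV+\sigma u_r<0$ off the origin.

We call the pair *simple* if there is a $C^1$ function $V_0(z_1,\dots,z_{r-1})\le V(z)$ with equality exactly on $\{\sigma=0\}$. Both pairs studied below are simple. Note that $0<a<1$ in both cases.

Replace $z$ by $\delta_{\varepsilon^{-1/2}}z$ and $t$ by $\varepsilon^{\kappa/2}t$. The domain becomes $\Omega=\{V<1\}$, with $L=1/(1-V)$, and the closed loop becomes
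$$\dot z=J_rz+g(t)\big(q-F_1(z)\big)e_r,\qquad
\begin{cases}q=\varphi&\text{(Case 1)},\\ \dot q=\dot\varphi-\nu F_2(z)&\text{(Case 2)},\end{cases}\tag{5}$$
where
$$F_1=L^a\lfloor\sigma\rceil^{\gamma_r},\quad F_2=L\sigma,\quad g=\gamma\bar cl_r,\quad \nu=\frac{\varepsilon^{1-p_{r+1}}}{\bar cl_r},\quad \varphi=\frac{\varepsilon^{-p_{r+1}/2}}{\bar cl_r}\psi .$$
The error $u+\psi$ is a constant positive multiple of $q-F_1$. All proofs are carried out on (5), where $w$ denotes the rescaled load. Along trajectories,
$$\dot V=\mathcal LV+g\sigma q-gL^a|\sigma|^{1+\gamma_r}.\tag{6}$$

**Lemma 1.** *For a simple sAHFP there is $\eta_0\in(0,1/4)$ such that, for every $\eta\in(0,\eta_0]$:*

*(a) no trajectory of (5) leaves $\{V_0<1-2\eta\}$;*

*(b) $|\sigma|\ge\sigma_\eta>0$ on $\{V_0\le1-2\eta,\ 1-\eta\le V\le1\}$.*

*Proof.* Where $V_0=V=1$, the function $V-V_0$ is minimal and $\sigma=0$, so $\mathcal LV_0=\mathcal LV<0$. By compactness, $\mathcal LV_0<0$ on $\{1-2\eta_0\le V_0\le V\le1\}$ for small $\eta_0$. Since $\dot V_0=\mathcal LV_0$, this gives (a). The set in (b) is compact and $\sigma$ does not vanish on it. ∎

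**Lemma 2.** *For a simple sAHFP, every maximal trajectory is defined on $\mathbb R_+$, and $(z,q)$ stays in a compact subset of $\Omega\times\mathbb R$.*

*Proof.* Take $\eta\le\eta_0$ with $V(z(0))<1-2\eta$. By Lemma 1, $|\sigma|\ge\sigma_\eta$ at all times when $V\ge1-\eta$. If $q$ is bounded, (6) gives $\dot V<0$ for $V$ close to 1, and the claim follows. It remains to bound $q$ in Case 2. We give the upper bound, the lower one being symmetric.

Choose $v\in(1-\eta,1)$ with $\nu\sigma_\eta/(1-v)\ge\|\dot\varphi\|_\infty$. Then $\dot q\le0$ in $\mathcal U=\{V\ge v,\ \sigma>0\}$. By (5) and (6), there are $Q>|q(0)|$ and $k>0$ such that, whenever $q\ge Q$,

- $\dot z_r\ge1$ outside $\mathcal U$;
- $\dot V>0$ if $\sigma>0$ and $1-\eta\le V\le v$;
- $\dot V\le-kL^a$ if $\sigma<0$ and $V\ge1-\eta$.

Consider a time interval which starts with $q=Q$ and on which $q\ge Q$. By the second item, the trajectory cannot leave $\mathcal U$. By the first, the time spent before entering $\mathcal U$ is at most the diameter of $\Omega$. By the third, the set $\{\sigma<0,\ V>1-\eta\}$ is occupied at most during an initial subinterval, on which
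$$\int L\,dt\le\frac1k\int_0^1(1-V)^{a-1}dV=\frac1{ka}.$$
At all other times outside $\mathcal U$, one has $L\le1/(1-v)$. Hence $q-Q$ is bounded independently of the interval. ∎

The next proposition limits what any pair can achieve.

**Proposition 1.** *Take any sAHFP and a trajectory on $\mathbb R_+$ along which $L$ is bounded and the control follows the perturbation. Then the perturbation is slow. If it is a constant load, every limit point of $(z,q)$ is an equilibrium of (5).*

*Proof.* The state is bounded and $z_1^{(r)}=g(q-F_1)\to0$. Any limit of shifts $z_1(t_n+\cdot)$, $t_n\to\infty$, is thus a bounded polynomial, hence constant. By the Arzelà–Ascoli theorem, $z_2,\dots,z_r\to0$. Consequently the oscillations of $F_1(z)$, $F_2(z)$ and $q=F_1+o(1)$ over time windows of any fixed length tend to zero. Both claims follow from $\varphi=q$ in Case 1 and $\varphi=q+\nu\int_0^tF_2+\text{const}$ in Case 2. ∎

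## IV. Hong's pair

### A. Self-oscillations under a constant load

Let $\beta_j=(2-p_j)/p_j$ and $y_1=0$. Hong's pair [8], [7] is given by
$$\sigma_j=\lfloor z_j\rceil^{\beta_j}+y_j,\qquad y_{j+1}=l_j^{\beta_{j+1}}\lfloor\sigma_j\rceil^{\frac{2-p_{j+1}}{2-p_j}},$$
$$V=\sum_{j=1}^r\Big(\frac{p_j}2|z_j|^{\frac2{p_j}}+z_jy_j+\frac{2-p_j}2|y_j|^{\frac2{2-p_j}}\Big),\tag{7}$$
so that $\sigma=\sigma_r$. The gains $l_1,\dots,l_r>0$ are any for which this is an sAHFP.

By (4), the functions $y_j$, $\sigma$ and $V$ are $C^1$. By Young's inequality, the $j$-th term of (7) is nonnegative and vanishes exactly when $\sigma_j=0$. The pair is therefore simple, $V_0$ being the sum of the first $r-1$ terms.

**Theorem 1.** *Use Hong's pair with any $\varepsilon,\bar c>0$. Let $\gamma$ be constant and let the perturbation be a constant load $w>0$. Then the closed loop (5) has a unique equilibrium, and the following hold.*

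*(i) Let $r\ge3$ in Case 1, or $r\ge2$ in Case 2. For all small $w$, the linearization at the equilibrium has an eigenvalue with positive real part.*

*(ii) Let $r=3$ in Case 1, or $r\in\{2,3\}$ in Case 2. For some $w$, there is a trajectory along which $u+\psi$ is periodic and not identically zero.*

*(iii) Let $r\ge4$ and $l_1,l_2,l_3\ge1$. Let $\mathcal K$ be a compact set of initial data, $z(0)$ in Case 1 or $(z(0),\psi(0))$ in Case 2, on which $V\le\varepsilon/2$ and $\partial_rV>0$. For every sufficiently large $w$,*
$$\limsup_{t\to\infty}|u(t)+\psi(t)|>0$$
*for almost all data in $\mathcal K$. In Case 1, moreover, the equilibrium is unstable for every $w>0$.*

Negative loads are covered by symmetry.

### B. Proof of Theorem 1

An equilibrium satisfies $z=\delta_\lambda e_1$ and $q=F_1(z)$, with $F_1(z)=w$ in Case 1 and $\nu F_2(z)=w$ in Case 2. Both functions increase from 0 to $\infty$ along the positive $z_1$-axis in $\Omega$. So the equilibrium is unique, $\lambda\to0$ as $w\to0$, and $L\to\infty$ as $w\to\infty$.

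Since $\beta_j>1$ for $j\ge2$, on the positive $z_1$-axis one has
$$\partial_j\sigma=0,\qquad \partial_jV=y_j>0\qquad(2\le j\le r).$$
Put $b_j=\partial_jV(e_1)>0$ and $P(X)=\sum_{j=1}^r\lambda^{2-p_j}b_jX^{j-1}$. The characteristic polynomial $\Pi=\sum_k\pi_kX^k$ of the linearization is
$$\Pi=\begin{cases}X^r+g(A_1+B_1P)&\text{(Case 1)},\\ X^{r+1}+gX(A_1+B_1P)+g\nu(A_2+B_2P)&\text{(Case 2)},\end{cases}\tag{8}$$
with the positive numbers
$$A_1=L^a\partial_1(\sigma^{\gamma_r}),\quad B_1=aL^{1+a}\sigma^{\gamma_r},\quad A_2=L\,\partial_1\sigma,\quad B_2=L^2\sigma .$$

*Item (i).* Substitute $X=\lambda^\kappa Y$ and divide by the leading coefficient. By homogeneity and $L=1+O(\lambda^2)$, the two polynomials become
$$Y^r+k_1+O(\lambda^2),\qquad Y(Y^r+k_1)+k_2\theta+O(\lambda^2),$$
where $k_1,k_2>0$ are constants and $\theta=\lambda^{2-2p_{r+1}}$. Note that $\theta\to0$ and $\lambda^2=o(\theta)$. If $r\ge3$, one root tends to $k_1^{1/r}e^{i\pi/r}$, which has positive real part. If $r=2$, the second polynomial has the root $i\sqrt{k_1}+k_2\theta/(2k_1)+o(\theta)$.

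*Item (ii).* Here $\Pi$ is a monic cubic or quartic with positive coefficients, analytic in $\lambda$. Let
$$\Delta=\pi_1\pi_2-\pi_0,\qquad\text{respectively}\qquad \Delta=\pi_1\pi_2\pi_3-\pi_1^2-\pi_0\pi_3^2 .$$
If $\Delta>0$, then $\Pi$ is Hurwitz. It has a root on the imaginary axis exactly when $\Delta=0$. In that event it is the product of $X^2+\omega^2$, $\omega>0$, and a Hurwitz polynomial.

Let $w\to\infty$. In Case 1, $\pi_0,\pi_1,\pi_2$ are of exact order $L^{1+a}$. In Case 2, $\pi_r$ is of exact order $L^{1+a}$ and $\pi_0,\dots,\pi_{r-1}$ are of exact order $L^2$. Since $0<a<1$, one gets $\Delta>0$ for large $w$. The zeros of $\Delta$ are therefore isolated, and by (i) a pair of roots crosses the imaginary axis at one of them.

We use the following special case of the Hopf theorem of Alexander and Yorke [15]. Let a $C^1$ one-parameter family of vector fields have a $C^1$ branch of equilibria. Suppose that at $\lambda_0$ the only eigenvalues on the imaginary axis form a simple nonzero pair, whose real part has opposite signs on the two sides of $\lambda_0$. Then every neighborhood of $\lambda_0$ contains a parameter with a nonconstant periodic orbit.

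On such an orbit $\dot z_r\not\equiv0$, since otherwise $z$ and $q$ would be constant. This proves (ii).

Item (iii) rests on two lemmas, both under its assumptions.

**Lemma 3.** *The polynomial $\Pi$ has a root with positive real part, for every $w>0$ in Case 1 and for large $w$ in Case 2.*

*Proof.* The recursion gives $1\le b_2\le b_3\le b_4$. Euler's relation and (7) give
$$pb_1=2V(e_1)\ge\sum_{j=2}^3(2-p_j)b_j^{2/(2-p_j)}>2b_2 .$$
Thus $b_1>b_2$ and $b_1b_4>b_2b_3$.

A polynomial of degree at least three, with positive coefficients $\pi_k$ and no root in the open right half-plane, satisfies $\pi_1\pi_2\ge\pi_0\pi_3$. This is the second Hurwitz inequality for the reciprocal polynomial, extended by continuity. As $p_1+p_4=p_2+p_3$, it is violated by $P$, and by $\Pi$ in Case 1.

In Case 2, $\Pi/(g\nu B_2)$ converges coefficientwise, as $w\to\infty$, to the polynomial $P$ with $\lambda^2V(e_1)=1$. The conclusion follows from Rouché's theorem. ∎

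**Lemma 4.** *For large $w$, all trajectories starting in $\mathcal K$ satisfy $\sigma>0$ for all $t\ge0$.*

*Proof.* Take $\eta=\eta_0$ in Lemma 1, $\mu=\sigma_\eta^{\gamma_r}/2$, and
$$T_1=\{z\in\Omega:\ V_0<1-2\eta,\ V>1-\eta,\ \sigma>0\}.$$
Choose $Q$, independent of $w$, so large that two properties hold for $z\in\overline{T_1}\cap\Omega$. First, $\dot V>0$ if $V=1-\eta$ and $q\ge Q$. Second, in Case 2, $q=\mu L^a\ge Q$ implies
$$\frac d{dt}(q-\mu L^a)\ge-\nu\sigma L+a\mu L^{1+a}\big(g\sigma_\eta\mu L^a-\sup_\Omega|\mathcal LV|\big)>0 .$$
For large $w$, one has $q\ge Q$ in Case 1, and in Case 2 one has $\dot q>0$ whenever $q=Q\ge\mu L^a$. By Lemma 1, the set $T=T_1$ in Case 1, or $T=\{z\in T_1,\ q>\max(Q,\mu L^a)\}$ in Case 2, is then forward invariant.

Now start in $\mathcal K$. Until $V$ reaches $1-\eta/2$, the functions $F_1,F_2$ are bounded independently of $w$. Hence $\dot z_r\ge g(w-C)$ in Case 1 and $\dot z_r\ge g((w-C)t-C)$ in Case 2, with $C$ independent of $w$. That level is therefore reached at a time $t_w$ tending to zero as $w\to\infty$, uniformly on $\mathcal K$.

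On $[0,t_w]$ the state stays within $o(1)$ of the half-line $z(0)+\mathbb R_+e_r$, where $\sigma\ge\min_{\mathcal K}\sigma>0$. So $\sigma$ remains positive. Moreover, $z_r(t_w)-z_r(0)$ is bounded below by a positive constant and $q$ is nondecreasing on $[0,t_w]$. This forces $q(t_w)\to\infty$, and the trajectory is in $T$ at time $t_w$. ∎

The vector field is $C^1$ on $\{\sigma>0\}$, so these trajectories are unique. By the center-stable manifold theorem [16, Theorem III.7], all forward orbits that stay near the equilibrium lie in a $C^1$ manifold whose codimension is the number of unstable eigenvalues. By Lemma 3, this manifold is a null set.

The data in $\mathcal K$ whose trajectories converge lie in its preimages under the flow maps at integer times. These maps are local diffeomorphisms on $\{\sigma>0\}$, so such data form a null set. For all other data, the control does not follow the perturbation, by Lemma 2 and Proposition 1. ∎

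### C. An example

For $r=3$ in Case 1, the instability condition $\Delta<0$ reads, for any positive gains,
$$g\,a^2\,\frac{b_2b_3^{1+\gamma_3}}{V(e_1)^2}\,L^a(L-1)^2<\frac{p_4+2a(L-1)}p,$$
with $L$ evaluated at the equilibrium. Take $p=1$ and $\kappa=-1/6$, and the sample values $(l_1,l_2,l_3)=(1,2,5)$ and $\gamma\bar c=1$. Then $\gamma_3=3/8$, $a=11/32$, $b_2=1$, $b_3=4$ and $V(e_1)=77/12$.

The ratio of the left side to the right side increases with $L$. At $L=5$ the two sides are about $2.69$ and $3.25$. Every equilibrium with $0<V\le0.8\,\varepsilon$ is thus unstable.

## V. A pair that follows every slow perturbation

### A. Feedback pair design

Put $m=2/p_r>2$ and $\alpha=p_{r+1}/p_r\in(0,1)$. Call a function *regular* if it is homogeneous of positive degree and $C^\infty$ off the origin. Fix an even smooth function $\chi:\mathbb R\to[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$, with $|\chi'|\le2$. The parameter $\vartheta\in(0,1/2)$ will be chosen small.

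The first step provides coordinates in which each variable moves towards the next one.

**Lemma 5.** *There are odd regular functions $s_j(z_1,\dots,z_j)$, $1\le j\le r$, all of degree $p_r$ and with $\partial_js_j>0$ off the origin, that have the following properties. Let*
$$n_j=-\frac1{\partial_js_j}\sum_{i<j}z_{i+1}\partial_is_j,\qquad n_j(0)=0 .$$

*(a) For $j<r$, the numbers $z_{j+1}-n_j$ and $s_{j+1}-s_j$ have the same sign and vanish together.*

*(b) $|\partial_rs_r-1|\le\vartheta$ off the origin, and $\partial_rs_r=1$ where $0<|s_r|\le2|s_{r-1}|$.*

*Proof.* Start with $s_1=\lfloor z_1\rceil^{p_r/p}$. Suppose $s_j$ is constructed, with $j<r$. Then $n_j$ is odd and regular of degree $p_{j+1}$. Let $x=(z_1,\dots,z_j)$ and let $s$ be a real variable of weight $p_r$. Define $N(x,s)>0$ off the origin by
$$\sum_{i\le j}z_i^2N^{-2p_i}+s^2N^{-2p_r}=1 .$$
This function is even, regular of degree 1, and nondecreasing in $|s|$. Put $H(x,s)=sN(x,s)^{p_{j+1}-p_r}$ and
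$$h(x,s)=H(x,s)+\chi\Big(\frac s{\Lambda N(x,0)^{p_r}}\Big)\big(n_j(x)-H(x,s_j(x))\big),$$
the second term being zero for $x=0$. That term vanishes near every point $(0,s)$ with $s\ne0$. Hence $h$ is odd and regular of degree $p_{j+1}$.

The last factor is bounded by $C_0N(x,0)^{p_{j+1}}$, with $C_0$ independent of $\Lambda$, and $\partial_sH\ge N(x,s)^{p_{j+1}-p_r}$. Therefore
$$|\partial_sh-\partial_sH|\le\frac{2C_0}\Lambda\,\partial_sH .$$
Choose $\Lambda$ so that $2C_0/\Lambda\le\vartheta/2$ and $2|s_j(x)|<\Lambda N(x,0)^{p_r}$ for $x\ne0$. Then $\partial_sh>0$ off the origin, $h(x,\cdot)$ is an increasing bijection of $\mathbb R$, and $h(x,s_j(x))=n_j(x)$.

Define $s_{j+1}$ by $h(x,s_{j+1})=z_{j+1}$. It is odd, it is regular by the implicit function theorem, and (a) holds. For $j+1=r$ one has $H=s$, which gives (b). ∎

By the definition of $n_j$, along any trajectory,
$$\dot s_j=\partial_js_j\,(\dot z_j-n_j)\qquad\text{when }(z_1,\dots,z_j)\ne0.\tag{9}$$
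From now on, write
$$s=s_r,\qquad S=(s_1,\dots,s_r),\qquad \|S\|=\max_j|s_j|,\qquad D=\max_j|s_j-s| .$$
The triangular map $S$ is a homeomorphism of $\mathbb R^r$ and a diffeomorphism on $\{z_1\ne0\}$. By (a), it sends the $z_1$-axis onto the diagonal $\{D=0\}$. As a function of $S$, $n_r$ is continuous, positively homogeneous of degree $\alpha$, zero on the diagonal, and smooth near $\pm(1,\dots,1)$. Compactness of $\{|s|+D=1\}$ then yields $K>0$ such that
$$|n_r|\le K(|s|+D)^{\alpha-1}D\qquad(z\neq0).\tag{10}$$

The second step is the Lyapunov function. We use the standard domination argument (see [10]): if $A$ and $B\le0$ are continuous and homogeneous of the same degree on a closed dilation-invariant set, and $A<0$ at the nonzero points where $B=0$, then $A+kB<0$ off the origin for all large $k$.

Each $|s_j|^m$ is $C^1$, including at the origin, since its degree 2 exceeds all the weights. By Lemma 5(a), on $\{s_{j+1}=0\}$ one has $\mathcal L|s_j|^m\le0$, with equality only if $s_j=0$. Starting from $U_1=|s_1|^m$, domination gives successively functions $U_j=U_{j-1}+k_j|s_j|^m$, $k_j>0$, such that $\mathcal LU_j<0$ on $\{s_{j+1}=0\}\setminus\{0\}\subset\mathbb R^{j+1}$.

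Let $U$ be a positive multiple of $U_{r-1}$ with $3U\le\vartheta(\|S\|/2)^m$, and define
$$V=|s|^m+\vartheta\,U\,\chi\big(|s|^m/U\big),\tag{11}$$
the terms containing $\chi$ or $\chi'$ being zero where $U=0$. This function is even, positive definite, homogeneous of degree 2 and $C^1$. Off the origin,
$$\sigma=m\lfloor s\rceil^{m-1}\,\partial_rs\,\Big(1+\vartheta\chi'\big(|s|^m/U\big)\Big).\tag{12}$$
So $\sigma$ vanishes exactly on $\{s=0\}$, where $\mathcal LV=\vartheta\mathcal LU<0$ for $z\neq0$. By domination, $V$ and $u_r=-l_r\lfloor\sigma\rceil^{\gamma_r}$ form an sAHFP for all large $l_r$. The pair is simple, with $V_0=\vartheta U$, because (11) is strictly increasing in $|s|^m$.

**Theorem 2.** *Let $r\ge2$ and let the weights satisfy (4). Take the pair defined by (11), with $\vartheta$ small enough and then $l_r$ large enough, these choices depending only on $r,p,\kappa$. Let $\varepsilon\in(0,1]$ and $\bar c\ge1$, and let $\gamma$ be bounded and measurable with $\gamma\bar c\ge1$. Then, in Case 1 and in Case 2, for every maximal trajectory starting in $\{V<\varepsilon\}$:*

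*(i) the trajectory is defined on $\mathbb R_+$ and the gain $L$ is bounded;*

*(ii) $u(t)+\psi(t)\to0$ if and only if the perturbation is slow.*

**Remark 2.** The condition $\gamma\bar c\ge1$ can be enforced through the initial gain of the reaching phase if a lower bound on $\gamma$ is known. Without a restriction of this kind, stability is lost for any pair with $\sigma$ positive and $C^1$ near $e_1$. Indeed, fix a load $w>0$ and let the constant $g$ tend to zero. After rescaling its variable, the characteristic polynomial tends to $Y^r+\partial_1F_1$ in Case 1 and to $Y^{r+1}+\nu\partial_1F_2$ in Case 2. These have unstable roots for $r\ge3$ and $r\ge2$ respectively.

### B. Proof of Theorem 2

Item (i) is Lemma 2, and the "only if" part of (ii) is Proposition 1. For the converse, take $l_r\ge1$. The assumptions then give
$$g\ge l_r,\qquad 0<\nu\le1.\tag{13}$$
We compare $F_1$ and $F_2$ with
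$$f_1(s)=\frac{m^{\gamma_r}\lfloor s\rceil^\alpha}{(1-|s|^m)^a},\qquad f_2(s)=\frac{m\lfloor s\rceil^{m-1}}{1-|s|^m}.$$
These are odd increasing bijections from $(-1,1)$ onto $\mathbb R$, and $|f_i(s)|/|s|^\alpha$ is nondecreasing in $|s|$. With $d(s)=1-|s|$, there is a constant $C$ such that, for $0<|s|<1$,
$$f_1'\ge\alpha|s|^{\alpha-1},\qquad f_1'\ge C^{-1}d^{-1-a},\qquad f_2'\le Cd^{-2}.\tag{14}$$

**Lemma 6.** *For $\vartheta$ small and $l_r\ge40K/\alpha$, the following holds. If $z\in\Omega$, $\|S\|\le1$, $g\ge l_r$, and $v\in(-1,1)$ satisfies $|v-s|\ge D/10$, then*
$$\Big|F_1+\frac{n_r}g-f_1(s)\Big|\le\frac12|f_1(v)-f_1(s)|,\qquad |F_2-f_2(s)|\le\frac12|f_2(v)-f_2(s)| .$$

*Proof.* We may assume $z\ne0$. If $V\ne|s|^m$, then $|s|^m<2U$ and $V\le3U\le\vartheta$. In all cases, therefore,
$$1\le L(1-|s|^m)\le(1-\vartheta)^{-1}.$$
Together with (12) and Lemma 5(b), this allows $\vartheta$ to be fixed, depending only on $\alpha$, so that $|F_i-f_i(s)|\le\frac\alpha{84}|f_i(s)|$ for $i=1,2$.

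If $D\le|s|/2$, then $|s|\le2|s_{r-1}|$ and $3U\le|s|^m$, so $F_i=f_i(s)$ exactly. Otherwise $|v-s|\ge|s|/20$, and the monotonicity of $|f_i(s)|/|s|^\alpha$ gives
$$|f_i(v)-f_i(s)|\ge\min(1.05^\alpha-1,\ 1-0.95^\alpha)\,|f_i(s)|\ge\frac\alpha{21}|f_i(s)| .$$
In both situations $|F_i-f_i(s)|\le\frac14|f_i(v)-f_i(s)|$. Finally, (14) and (10) yield
$$|f_1(v)-f_1(s)|\ge\frac\alpha{10}(|s|+D)^{\alpha-1}D\ge\frac{4|n_r|}g.\qquad∎$$

Call a trajectory *complete* if it is defined on $\mathbb R$ and stays in a compact subset of $\Omega\times\mathbb R$. We use the following observation, obtained by going backward in time.

(M) If a bounded continuous function on $\mathbb R$ decreases at a rate at least $k>0$ on every interval on which it exceeds $\ell$, then it never exceeds $\ell$.

**Lemma 7.** *Along a complete trajectory, $\inf s\le s_j(t)\le\sup s$ for all $j$ and $t$.*

*Proof.* Fix $j<r$ and $\ell>\sup s_{j+1}$. By Lemma 5(a) and compactness, $z_{j+1}-n_j\le-k<0$ at all times when $s_j>\ell$. The function $\partial_js_j$ is positive and homogeneous of negative degree, so it has a positive lower bound on bounded subsets of $\mathbb R^j\setminus\{0\}$.

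By (9), $\dot s_j\le-k'<0$ whenever $s_j>\ell$, except at times when $(z_1,\dots,z_j)=0$. Those times are isolated, since $\dot z_j\le-k$ there. Thus (M) gives $\sup s_j\le\sup s_{j+1}$. The infima are treated in the same way. ∎

**Proposition 2.** *Let $\vartheta,l_r$ be as in Lemma 6, with also $l_r\ge306C^3/a$. Under (13) and a constant load, every complete trajectory is an equilibrium.*

*Proof.* Define $c\in(-1,1)$ by $f_1(c)=w$ in Case 1 and by $\nu f_2(c)=w$ in Case 2. Let $R=\sup_{\mathbb R}|s-c|$. If $R=0$, Lemma 7 shows that $S$ is constant. Then $z$ is constant and $q=F_1(z)$, as required.

Suppose $R>0$. The system is odd in $(z,q,w)$, so we may assume $\sup s=c+R$. Put $\rho=R/5$ and $c_k=c+k\rho$. Since $|s|^m\le V<1$, one has $c_5=\sup s\le1$. Lemma 7 gives $\|S\|\le1$ and $D\le2R=10\rho$. Hence Lemma 6 applies at all times to every $v\in(-1,1)$ with $|v-s|\ge\rho$.

By (9), $\dot s$ is bounded where $z\ne0$, and $s=0$ elsewhere. So $s$ is Lipschitz in time, and almost everywhere
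$$\dot s=g\,\partial_rs\,\Big(q-F_1-\frac{n_r}g\Big),\qquad \partial_rs\ge\frac12.\tag{15}$$
Here we set $\partial_rs(0)=1$; both sides vanish at almost every time when $z=0$.

*Step 1: $q\le f_1(c_3)$ on $\mathbb R$.* This is clear in Case 1. In Case 2, $\dot q=\nu(f_2(c)-F_2)$. Lemma 6 with $v=c$ gives
$$\dot q\le-\frac\nu2\big(f_2(c_1)-f_2(c)\big)<0\qquad\text{if }s\ge c_1.\tag{16}$$
If $s\le c_1$ and $q\ge f_1(c_2)$, Lemma 6 with $v=c_2$ gives
$$\dot s\ge\frac{l_r}4\big(f_1(c_2)-f_1(s)\big),\qquad \dot q\le\frac32\big(f_2(c_2)-f_2(s)\big).\tag{17}$$

Let $I$ be a connected component of $\{t:q(t)>f_1(c_2)\}$. By (17), the times in $I$ with $s<c_1$ form an initial subinterval, possibly empty, on which $s$ increases at a rate bounded away from zero. On the rest of $I$, (16) holds. Since $s$ and $q$ are bounded, $I$ has a finite left endpoint, at which $q=f_1(c_2)$. Dividing the two inequalities of (17), we obtain
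$$\sup_Iq-f_1(c_2)\le\frac6{l_r}\int_{\max(-1,\,c-R)}^{c_1}\frac{f_2(c_2)-f_2(s)}{f_1(c_2)-f_1(s)}\,ds.\tag{18}$$

Let $d_*=d(c_2)$. By (14), $f_2'\le C^2d^{a-1}f_1'$. As $d$ is concave, the integrand is at most $C^2\big(d(s)^{a-1}+d_*^{a-1}\big)$. The interval of integration has length at most $6\rho$ and lies within $7\rho$ of $c_2$. There are two possibilities.

- If $14\rho\le d_*$, then $d(s)\ge d_*/2$ on that interval, and the integral is at most $18C^2\rho/d_*$.
- If $14\rho>d_*$, then $\int_{-1}^1d^{a-1}=2/a\le28\rho/(ad_*)$, and the integral is at most $34C^2\rho/(ad_*)$.

The right side of (18) is thus at most
$$\frac{204\,C^2\rho}{a\,l_r\,d_*}\le\frac{2\rho}{3Cd_*}.$$
On the other hand, $c>-1$ and $c_5\le1$ imply $d_*\ge2\rho$. So $d\le3d_*/2$ on $[c_2,c_3]$, and (14) gives
$$f_1(c_3)-f_1(c_2)\ge\frac{2\rho}{3Cd_*}.$$
This completes Step 1.

*Step 2.* If $s\ge c_4$, then (15), Step 1 and Lemma 6 with $v=c_3$ give
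$$\dot s\le-\frac{l_r}4\big(f_1(c_4)-f_1(c_3)\big)<0 .$$
By (M), $s\le c_4$ on $\mathbb R$. This contradicts $\sup s=c_5$. ∎

The proof of the theorem ends with the classical argument of limiting equations. Let the perturbation be slow and let $t_n\to\infty$. By Lemma 2 and the Arzelà–Ascoli theorem, there is a subsequence along which:

- $z(t_n+\cdot)$, and also $q(t_n+\cdot)$ in Case 2, converge locally uniformly on $\mathbb R$;
- $g(t_n+\cdot)$ converges weak-$*$ on bounded intervals to a bounded function satisfying (13);
- in Case 1, $\varphi(t_n+\cdot)$ converges locally uniformly to a constant;
- in Case 2, $\varphi(t_n+\cdot)-\varphi(t_n)$ converges locally uniformly to a continuous function whose second differences vanish for small steps, hence to a linear function.

Passing to the limit in the integral form of (5) yields a complete trajectory under a constant load. By Proposition 2 it is an equilibrium, so $(q-F_1)(t_n)\to0$ along the subsequence. Since $(t_n)$ was arbitrary, $u+\psi\to0$. ∎

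### C. An example

For $r=2$, Lemma 5 gives $s_1=\lfloor z_1\rceil^{p_2/p}$, and $s$ solves the increasing scalar equation
$$s-\chi\Big(\frac s{\Lambda|s_1|}\Big)s_1=z_2 .$$
Outside a thin homogeneous cone around the $z_2$-axis, $s$ is the usual terminal sliding variable $z_2+\lfloor z_1\rceil^{p_2/p}$. Near the nonzero equilibria, $V=|s|^m$ and $u_2$ is a negative multiple of $\lfloor s\rceil^\alpha$. The linear damping missing from Hong's feedback is therefore present.

At any order, and under the assumptions of Theorem 2, controller (2) follows $\psi=A\sin\sqrt{1+t}$. Controller (3) follows every ramp, as well as $\psi=At\sin\ln(1+t)$. The constant $A$ is arbitrary and need not be known. By Proposition 1, no pair makes either controller follow $\psi=\sin t$ with bounded gains.

## VI. Conclusion

Confinement with bounded adaptive gains does not imply that a continuous BF controller follows the perturbation. With Hong's pair, the controllers of [1] can sustain oscillations under a constant or ramp perturbation. With the pair constructed here, under the gain and level conditions of Theorem 2, they follow every slow perturbation at every order $r\ge2$, and this class cannot be enlarged with bounded gains. The new pair is defined through scalar implicit equations, and the gain $l_r$ given by the proof is not optimized. Shrinking barriers, and the removal of the condition $\gamma\bar c\ge1$ by a further adaptation, are not addressed.

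## References

[1] Y. Chitour, H. Obeid, S. Laghrouche, L. Fridman, "Barrier function-based adaptive continuous higher-order sliding mode controllers with unbounded perturbations," arXiv:2206.10904, 2022.

[2] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, vol. 76, 2003.

[3] S. Laghrouche, M. Harmouche, Y. Chitour, "Higher order super-twisting for perturbed chains of integrators," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] Á. Mercado-Uribe, J. A. Moreno, "Discontinuous integral action for arbitrary relative degree in sliding-mode control," *Automatica*, vol. 118, 2020.

[5] H. Obeid, L. Fridman, S. Laghrouche, M. Harmouche, "Barrier function-based adaptive sliding mode control," *Automatica*, vol. 93, 2018.

[6] H. Obeid, S. Laghrouche, L. Fridman, Y. Chitour, M. Harmouche, "Barrier function-based variable gain super-twisting controller," *IEEE Trans. Autom. Control*, vol. 65, 2020.

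[7] S. Laghrouche, M. Harmouche, Y. Chitour, H. Obeid, L. Fridman, "Barrier function-based adaptive higher order sliding mode controllers," *Automatica*, vol. 123, 2021; preprint version arXiv:2002.10907.

[8] Y. Hong, "Finite-time stabilization and stabilizability of a class of controllable systems," *Systems Control Lett.*, vol. 46, 2002.

[9] A. Levant, "Chattering analysis," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[10] V. Andrieu, L. Praly, A. Astolfi, "Homogeneous approximation, recursive observer design, and output feedback," *SIAM J. Control Optim.*, vol. 47, 2008.

[11] A. Bill, C. Guiver, H. Logemann, S. Townley, "The converging-input converging-state property for Lur'e systems," *Math. Control Signals Systems*, vol. 29, 2017.

[12] M. Krstic, M. Bement, "Nonovershooting control of strict-feedback nonlinear systems," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[13] A. Polyakov, M. Krstic, "Finite- and fixed-time nonovershooting stabilizers and safety filters by homogeneous feedback," arXiv:2202.07717, 2022.

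[14] T. Berger, A. Ilchmann, E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449, 2023.

[15] J. C. Alexander, J. A. Yorke, "Global bifurcations of periodic orbits," *Amer. J. Math.*, vol. 100, 1978.

[16] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.
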